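# Global Convergence of Least Squares EM by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns location estimation in a balanced mixture of two rotation invariant log-concave densities. Qian, Zhang and Chen showed that population Least Squares EM recovers the location parameter, up to sign, from every starting point not orthogonal to it. We give a short, self-contained proof of this theorem, and of their one-dimensional contraction bound with the same constant. Their regularity condition is not needed.

One finite-difference inequality yields both the decrease of the angle and the contraction along the true direction. An extremal choice of accumulation point then removes the need for a local analysis near the true parameter.

## 1 Introduction

The Expectation Maximization (EM) algorithm [6] is a standard method for fitting mixture models. Since the likelihood is not concave, most of its guarantees require a good initialization [2]. For a balanced mixture of two Gaussians, however, almost every initialization works [5, 11].

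Qian, Zhang and Chen [9] extended this to rotation invariant log-concave components. They introduced *Least Squares EM* (LS-EM), whose M-step is explicit, and proved that its population version converges globally. They also showed that an update can increase the Euclidean distance to the true parameter, so the Gaussian contraction argument does not carry over. Their proof differentiates the update in three parameters, under a regularity condition, and builds a stable region around the true parameter from coordinatewise estimates.

We prove their theorem without differentiating the update and without constructing such a region.

**Technical Contributions.** The simplification has three sources.

- A single *shift inequality* (Lemma 4.2) compares the updates for two true parameters $c+h$ and $c-h$. Taking $c$ parallel to $h$ gives the one-dimensional rate, and taking $c$ orthogonal to $h$ shows that the iterate turns toward the truth. This replaces the derivative computations in [9, Appendix C and Lemmas D.1–D.2] and their justification in [9, Appendix E].
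- A single *reflection identity* (Lemma 4.1) shows that the iterate stays in a plane, stays in its half-space, and cannot turn past the true direction. With Fatou's lemma, it also keeps the iterates away from the origin.
- We finish by examining the worst accumulation point. The local estimates in [9, D.3–D.6], and the extra boundedness assumptions made there, have no counterpart here.

**Organization.** Section 2 describes the model and earlier work, and Section 3 recalls the algorithm. Section 4 states the results and derives global convergence from five short lemmas. The appendices prove these lemmas in full.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\angle(\alpha,\beta)\in[0,\pi]$ for the angle between nonzero vectors. Subscripts on vectors index coordinates, and the superscript $t$ indexes iterations. For a unit vector $v$, the reflection across $v^\perp$ is $R_vx=x-2\langle x,v\rangle v$. The sign of $0$ is $0$.

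## 2 Problem Setup

### 2.1 Data Generating Model

Let $g:[0,\infty)\to\mathbb R$ be convex and strictly increasing, and let $d\ge1$. Define
$$G(x)=g(\|x\|),\qquad f(x)=C_g^{-1}e^{-G(x)},\qquad f_c(x)=f(x-c)\qquad(x,c\in\mathbb R^d),$$
where $C_g$ makes $f$ a probability density. The function $G$ is convex and grows at least linearly. Hence $f$ is positive, locally Lipschitz and exponentially decaying.

The data follow the mixture
$$D=\tfrac12f_{\beta^*}+\tfrac12f_{-\beta^*},$$
where $\beta^*\ne0$ is unknown. We write $\mathbb E_c$ and $\mathbb E_D$ for expectations over $X\sim f_c$ and $X\sim D$.

In [9], $f$ has identity covariance and is rescaled by a known $\sigma>0$. We do not normalize the covariance, so that model is covered by replacing $g$ with $g(\cdot/\sigma)$.

### 2.2 Convergence of EM and Related Work

Global convergence for two Gaussians is due to Xu, Hsu and Maleki [11] and to Daskalakis, Tzamos and Zampetakis [5]. Wu and Zhou [10] later obtained finite-sample guarantees from a random start. Beyond Gaussians, there are results for one-dimensional Laplace mixtures [3] and for mixtures of two exponentials [4]. For LS-EM with general $g$ and $d$, the only earlier proof we know is that of [9].

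Several ideas below come from this literature.

- The plan of combining angle decrease, one-dimensional dynamics and instability of the origin is that of [9]. Angle arguments appear earlier in [7, 11, 12].
- Varying the true parameter and comparing with the self-consistent case is the method of [5], as is the use of monotonicity to exclude overshooting on the line. Our shift inequality comes from a finite-difference version of their derivative formula.
- Pairing $x$ with $-x$, as in (P1) below, is used in both [5] and [9].

Two further ingredients are classical. Inequality (6) is a strict one-dimensional form of Anderson's inequality [1], and the invariance of the set of accumulation points is the basis of LaSalle's principle [8]. We prove everything that we use from these sources.

## 3 The Least Squares EM Algorithm

Given an estimate $\beta$, population LS-EM [9] performs two steps.

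- **E-step:** form the posterior weights $p^\pm=f_{\pm\beta}/(f_\beta+f_{-\beta})$.
- **Least-squares M-step:** let $\beta^+$ minimize $\mathbb E_D\big[p^+(X)\|X-b\|^2+p^-(X)\|X+b\|^2\big]$ over $b$.

The difference of the weights is
$$T_\beta(x):=\frac{f_\beta(x)-f_{-\beta}(x)}{f_\beta(x)+f_{-\beta}(x)}=\tanh\frac{G(x+\beta)-G(x-\beta)}2,$$
which is odd in $x$ and odd in $\beta$. The update is
$$\beta^+=\mathbb E_D[XT_\beta(X)]=M(\beta^*,\beta),\qquad\text{where}\quad M(c,\beta):=\mathbb E_c[XT_\beta(X)].\tag{1}$$
The two expectations agree because $xT_\beta(x)$ is even in $x$. The iterates are $\beta^{t+1}=M(\beta^*,\beta^t)$.

The map $\beta\mapsto\beta^+$ is odd. Since $|T_\beta|<1$, it is bounded by $\mathbb E_D\|X\|$, and it is continuous by dominated convergence. The update is also *self-consistent*:
$$M(\beta,\beta)=\frac12\int xT_\beta\,(f_\beta+f_{-\beta})\,dx=\frac12\int x\,(f_\beta-f_{-\beta})\,dx=\beta.\tag{2}$$

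## 4 Analysis of Least Squares EM

Choose orthonormal coordinates in which $\beta^*=ae_1$ with $a>0$. The analysis rests on two lemmas, proved in Appendix A.

**Lemma 4.1 (Reflection Identity).** *Let $v$ be a unit vector that is parallel or orthogonal to $\beta^*$. Then*
$$\langle\beta^+,v\rangle=\tfrac12\,\mathbb E_D\Big[\langle X,v\rangle\big(T_\beta(X)-T_\beta(R_vX)\big)\Big],\tag{3}$$
*and the integrand has the sign of $\langle\beta,v\rangle$ wherever $\langle X,v\rangle\neq0$. In particular, $\langle\beta^+,v\rangle$ and $\langle\beta,v\rangle$ have the same sign.*

**Lemma 4.2 (Shift Inequality).** *Let $\beta,c\neq0$, and let $h$ be a positive multiple of $\beta$. Then*
$$\big\langle M(c+h,\beta)-M(c-h,\beta),\,c\big\rangle>\langle h,c\rangle\,\big(\mathbb E_{c+h}T_\beta+\mathbb E_{c-h}T_\beta\big).\tag{4}$$

### 4.1 One Dimensional Case ($d=1$)

For $z\ge0$, set
$$\kappa(z):=1-\mathbb E_{ze_1}T_{ze_1}.$$
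When $d=1$ and $z=\min(|\beta|,|\beta^*|)$, this is exactly the factor $\kappa(\beta^*,\beta,\sigma)$ of [9]. The next statement is [9, Theorem 4.1] without the regularity condition.

**Theorem 4.3 (Global Convergence, 1D).** *Let $d=1$. For every $\beta$,*
$$\big|\beta^+-\operatorname{sign}(\beta\beta^*)\beta^*\big|\le\kappa\big(\min(|\beta|,|\beta^*|)\big)\,\big|\beta-\operatorname{sign}(\beta\beta^*)\beta^*\big|,$$
*and the factor lies in $(0,1)$ if $\beta\ne0$. The set of fixed points is $\{0,\beta^*,-\beta^*\}$.*

The update is odd, so it fixes $0$ and it suffices to treat $\beta>0$. The theorem is then the case $d=1$ of the following lemma, proved in Appendix B.

**Lemma 4.4 (Contraction Along $\beta^*$).** *Let $d\ge1$, let $\beta=re_1$ with $r>0$, and put $z=\min(r,a)$. Then $\beta^+$ is a positive multiple of $e_1$, and*
$$\|\beta^+-\beta^*\|\le\kappa(z)\,\|\beta-\beta^*\|,\qquad 0<\kappa(z)<1.$$

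### 4.2 High Dimensional Case ($d>1$)

The main result is [9, Theorem 4.5], again without the regularity condition.

**Theorem 4.5 (Global Convergence, $d$-Dimensional).** *If $\langle\beta^0,\beta^*\rangle\ne0$, then*
$$\lim_{t\to\infty}\beta^t=\operatorname{sign}\big(\langle\beta^0,\beta^*\rangle\big)\,\beta^*.$$

We use two more properties of the update, proved in Appendix C.

**Lemma 4.6 (Angle Decreasing).** *If $0<\angle(\beta,\beta^*)<\pi/2$, then $\angle(\beta^+,\beta^*)<\angle(\beta,\beta^*)$.*

**Lemma 4.7 (Escape from the Origin).** *Let $0\le\theta<\pi/2$ and $K=\{\beta\ne0:\angle(\beta,\beta^*)\le\theta\}$. There is $\epsilon>0$ such that $\beta_1^+>\beta_1$ for all $\beta\in K$ with $\|\beta\|<\epsilon$.*

*Proof of Theorem 4.5.* By oddness, assume that $\beta^0$ lies in the half-space $H=\{\beta:\beta_1>0\}$. By Lemma 4.1, the update maps $H$ into itself. By Lemmas 4.4 and 4.6, the angle with $\beta^*$ never increases. The iterates therefore stay in the cone $K$ with $\theta=\angle(\beta^0,\beta^*)$.

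Take $\epsilon$ from Lemma 4.7, and let $B\ge\epsilon$ bound the norms of the iterates. On the compact set $\{\beta\in K:\epsilon\le\|\beta\|\le B\}$, the continuous positive function $\beta\mapsto\beta_1^+$ has a minimum $\mu>0$. Thus $\beta_1^{t+1}\ge\min(\beta_1^t,\mu)$, and so $\beta_1^t\ge\min(\beta_1^0,\mu)$ for all $t$. The set $\Omega$ of accumulation points is therefore a nonempty compact subset of $H$.

Among the points of $\Omega$ making the largest angle with $\beta^*$, let $\omega$ be one farthest from $\beta^*$. Write $\omega=\lim_k\beta^{t_k}$, and pass to a subsequence along which $\beta^{t_k-1}\to\alpha\in\Omega$. By continuity, $\omega=\alpha^+$.

If $\angle(\alpha,\beta^*)>0$, Lemma 4.6 contradicts the choice of $\omega$. So $\alpha$ lies on the ray through $\beta^*$, and by Lemma 4.4 so does $\omega$. The largest angle is thus zero, which makes $\omega$ a farthest point from $\beta^*$ in all of $\Omega$. Lemma 4.4 now gives, for some $\kappa<1$,
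$$\|\omega-\beta^*\|\le\kappa\|\alpha-\beta^*\|\le\kappa\|\omega-\beta^*\|.$$
Hence $\omega=\beta^*$ and $\Omega=\{\beta^*\}$. A bounded sequence with a single accumulation point converges to it. ∎

## 5 Conclusion

Both population convergence theorems of [9] follow from a reflection identity and a shift inequality, for every convex and strictly increasing $g$. As in [9], the result for $d>1$ is asymptotic. The gap in (4) is an explicit nonnegative integral, and bounding it from below may be a route to explicit rates in high dimensions.

# Appendices

## A Elementary Properties of the Update

Since $\|x+c\|^2-\|x-c\|^2=4\langle x,c\rangle$ and $g$ is strictly increasing, both $f_c(x)-f_{-c}(x)$ and $T_c(x)$ have the sign of $\langle x,c\rangle$. We record two further facts.

**(P1) Positivity.** *Let $c\neq0$. Let $\phi$ be continuous, odd and of at most linear growth, with $\langle x,c\rangle\phi(x)\ge0$ everywhere. Then $\mathbb E_c\phi\ge0$, with equality only if $\phi\equiv0$.*

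Indeed, $\mathbb E_c\phi=\frac12\int\phi\,(f_c-f_{-c})\,dx$. The integrand is nonnegative, and it is positive on the open set $\{\phi\ne0\}\setminus c^\perp$.

**(P2) Monotonicity.** *Let $u$ be a unit vector. For $r\ge0$, the function $T_{ru}$ is nondecreasing in the direction $u$. For fixed $x$, the product $\langle x,u\rangle T_{ru}(x)$ is nondecreasing in $r$.*

To see this, write $x=su+y$ with $y\perp u$. The function $\varphi(s)=G(su+y)$ is even and convex, and
$$T_{ru}(x)=\tanh\frac{\varphi(s+r)-\varphi(s-r)}2.$$
For $r\ge0$, convexity makes this nondecreasing in $s$. The expression is symmetric in $(r,s)$ and odd in $s$, which gives the second claim.

### A.1 Proof of Lemma 4.1

The reflection $R_v$ sends $\beta^*$ to $\pm\beta^*$, so it preserves $D$. It also reverses the sign of $\langle x,v\rangle$. Averaging $\langle x,v\rangle T_\beta(x)$ over $x=X$ and $x=R_vX$ gives (3). Next,
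$$\|x\pm\beta\|^2-\|R_vx\pm\beta\|^2=\pm4\langle x,v\rangle\langle\beta,v\rangle.$$
As $g$ and $\tanh$ are strictly increasing, $T_\beta(x)-T_\beta(R_vx)$ has the sign of $\langle x,v\rangle\langle\beta,v\rangle$. ∎

### A.2 Proof of Lemma 4.2

We have $M(c\pm h,\beta)=\mathbb E_c[(X\pm h)T_\beta(X\pm h)]$. The left side of (4) minus the right side therefore equals
$$\mathbb E_c\big[\langle X,c\rangle\,w(X)\big],\qquad\text{where}\quad w(x)=T_\beta(x+h)-T_\beta(x-h).$$
The continuous function $w$ is even because $T_\beta$ is odd. It is nonnegative by (P2), and $w(0)=2T_\beta(h)>0$. By (P1), the expectation is positive. ∎

## B Analysis Along $\beta^*$: Proof of Lemma 4.4

We have $\kappa(z)>0$ because $T_{ze_1}<1$, and $\kappa(z)<1$ by (P1). Lemma 4.1 with $v=e_1,\dots,e_d$ shows that $\beta^+=me_1$ for some $m>0$. If $r=a$, then $m=a$ by (2), so assume $r\ne a$.

Apply (4) with $c=\frac{a+r}2e_1$ and $h=\frac{|a-r|}2e_1$, so that $\{c+h,c-h\}=\{\beta^*,\beta\}$. Using (2), for either order of $a$ and $r$ we obtain
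$$\frac{m-r}{a-r}>\frac{\mathbb E_{ae_1}T_\beta+\mathbb E_{re_1}T_\beta}2\ge\mathbb E_{ze_1}T_\beta\ge\mathbb E_{ze_1}T_{ze_1}=1-\kappa(z).\tag{5}$$
The second inequality holds because $T_\beta$ is nondecreasing in the direction $e_1$. The third is (P1) applied to $T_\beta-T_{ze_1}$, which has the required sign by (P2).

Also by (P2), $m=\mathbb E_{\beta^*}[X_1T_{re_1}(X)]$ is nondecreasing in $r$, and it equals $a$ at $r=a$. Together with (5), this gives
$$0\le\frac{a-m}{a-r}<\kappa(z).\qquad∎$$

## C Analysis for $d>1$

### C.1 Proof of Lemma 4.6

Choose $e_2$ so that $\beta=\beta_1e_1+\beta_2e_2$ with $\beta_1,\beta_2>0$. By Lemma 4.1, $\beta^+=\beta_1^+e_1+\beta_2^+e_2$ with $\beta_1^+,\beta_2^+>0$.

Write $\beta^*=c+h$, where $h$ is the projection of $\beta^*$ onto the line through $\beta$. Then $h$ is a positive multiple of $\beta$, and $c$ is a positive multiple of $\beta_2e_1-\beta_1e_2$. The reflection across $\beta^\perp$ fixes $c$, exchanges $f_{c+h}$ and $f_{c-h}$, and reverses the sign of $T_\beta$. Hence
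$$\langle M(c-h,\beta),c\rangle=-\langle M(c+h,\beta),c\rangle=-\langle\beta^+,c\rangle.$$
Since $\langle h,c\rangle=0$, inequality (4) reads $2\langle\beta^+,c\rangle>0$. Therefore $0<\beta_2^+/\beta_1^+<\beta_2/\beta_1$, and these ratios are the tangents of the two angles. ∎

### C.2 Proof of Lemma 4.7

Let $g'$ be the right derivative of $g$, which is positive and nondecreasing on $(0,\infty)$. Define
$$\psi(x)=x_1^2\,\frac{g'(\|x\|)}{\|x\|},\qquad\psi(0)=0.$$
This function is even in each coordinate. It is strictly increasing in $|x_1|$, because $x_1^2/\|x\|$ is.

For almost every $x$, the function $g$ is differentiable at $\|x\|>0$. For such $x$,
$$T_\beta(x)=\frac{g'(\|x\|)}{\|x\|}\langle x,\beta\rangle+o(\|\beta\|)\qquad\text{as }\beta\to0,$$
and the same expansion holds at $R_{e_1}x$. On $K$ we have $\|\beta\|\le\beta_1/\cos\theta$, so
$$\frac{x_1\big(T_\beta(x)-T_\beta(R_{e_1}x)\big)}{2\beta_1}\longrightarrow\psi(x)\qquad\text{as }\beta\to0\text{ in }K.$$
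The left side is nonnegative by Lemma 4.1. Identity (3) and Fatou's lemma give
$$\liminf_{\beta\to0,\ \beta\in K}\frac{\beta_1^+}{\beta_1}\ge\mathbb E_D\psi=\mathbb E_{\beta^*}\psi.$$

It remains to show that $\mathbb E_{\beta^*}\psi>1$, and we may assume that this expectation is finite. Integration by parts gives $\mathbb E_0\psi=-\int x_1\,\partial_1f\,dx=1$. The substitution $x\mapsto\beta^*-x$ then gives
$$\mathbb E_{\beta^*}\psi-1=\frac12\int\big[\psi(x)-\psi(\beta^*-x)\big]\big[f(\beta^*-x)-f(x)\big]\,dx>0,\tag{6}$$
since both brackets have the sign of $|x_1|-|a-x_1|$. ∎
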